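\documentclass[10pt,reqno]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\rn}{{\R^N}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ha}{{\mathcal H^1}}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\At}{\widetilde A}
\newcommand{\ir}{{\lfloor r\rfloor}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\ran}{ran}
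\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[$L^1$ inequalities between real order regularizers]{$L^1$ inequalities between real order regularizers: from Ornstein's theorem to Hardy spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when one $L^1$-type regularizer controls another, that is, when $\norm{Bu}_{L^1}\le C\norm{Au}_{L^1}$ for homogeneous matrix Fourier multipliers $A$ and $B$ of the same real order. The symbols satisfy a mild regularity condition which admits Riemann--Liouville derivatives. We attach to $A$ a reduced operator $\At$, and prove that every such inequality comes from a constant matrix and an inequality for $\At$. If $\At$ has constant rank, or if the dimension is two and the symbols are real analytic, we find all the inequalities: they hold exactly when $B=\Lambda A+M\At$, with $\Lambda$ a constant matrix and $M$ a singular integral. Ornstein's non-inequality and Uchiyama's characterization of the Hardy space are the two extreme cases. As an application, at non-integer orders the left, right and central total variations are pairwise incomparable, and Korn's inequality in $L^1$ fails for each type of derivative. On the whole space, it holds as soon as two types are combined.
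\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
Liu and Lu \cite{LL} build image regularizers from the real order total variation (see also \cite{ZC}). For a smooth function $u$ supported in $Q=(0,1)^N$, this seminorm is, up to normalization,
\[
TV^r_\tau(u):=\int_Q|\nabla^r_\tau u|\,dx,\qquad \nabla^r_\tau:=\nabla_\tau^{r-\ir}\nabla^{\ir}.
\]
Here $\nabla^s_\tau$, $0<s<1$, collects the Riemann--Liouville derivatives along the axes, and the \emph{type} $\tau\in\{L,R,C\}$ says whether they are left, right or central. For integer $r$ we put $\nabla^r_\tau:=\nabla^r$. The regularizers of \cite{LL} also use the symmetric part $\mathcal E^s_\tau v$ of $\nabla^s_\tau v$, and they couple a primal order with an auxiliary one. A bilevel scheme then selects the regularizer that best fits the training data.

When such a family is enlarged, one would like to know whether its new members measure anything new. Changing the norm $|\cdot|$ alters a regularizer by a bounded factor. For the type, the symmetrization and the splitting of the order, we must decide whether
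\begin{equation}\label{main}
\norm{Bu}_{L^1(\rn)}\le C\norm{Au}_{L^1(\rn)},
\end{equation}
where $A$ and $B$ are homogeneous Fourier multipliers of the same order. Two cases of this problem are classical, and their answers are opposite.
\begin{itemize}
\item If $A$ and $B$ are differential operators, then \eqref{main} forces $B=\Lambda A$ for a constant matrix $\Lambda$. This is Ornstein's theorem \cite{O}, in the form given by Kirchheim and Kristensen \cite{KK}. See \cite{CFM,KSW,KW,Ca} for other proofs, and for anisotropic and quantitative versions. Bonami and Poornima \cite{BP} treated $A=\nabla^k$ and $B=m\nabla^k$, with $m$ a scalar multiplier of order zero.
\item Suppose that $u$ is scalar, that $A$ is smooth and of order zero, and that $A(\xi)$ and $A(-\xi)$ are linearly independent for all $\xi\ne0$. Uchiyama \cite{U} proved that $\norm{Au}_{L^1}$ is then equivalent to the norm of $u$ in the Hardy space $\Ha$, and Janson \cite{J} had shown that the condition is necessary. In this case \eqref{main} holds for \emph{every} smooth $B$.
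\end{itemize}
Riemann--Liouville operators belong to neither case. They are nonlocal, and their symbols are not smooth. Moreover, $\nabla^s_L$ satisfies Uchiyama's condition at some frequencies and violates it at others.

Our goal is to show that these two mechanisms account for the general case. Let $Au$ take values in $\R^k$. We separate the mechanisms as follows.
\begin{enumerate}[Step 1.]
\item Collect the \emph{real} vectors in the closure of $\bigcup_{\xi\ne0}\ran A(\xi)\subset\CC^k$.
\item Compose $A$ with the orthogonal projection that annihilates their span.
\item Repeat until no nonzero real vector is left. This is needed because a projection can create new real vectors.
\end{enumerate}
We call the result the \emph{reduced symbol} $\At$. Our main result is the following.

\begin{theorem}[see Theorems \ref{thm:red} and \ref{thm:class}]\label{thm:intro}
Let $A$ and $B$ be symbols of the same order, in the sense of Definition \ref{def:symbol}.
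\begin{enumerate}[1.]
\item Inequality \eqref{main} holds if and only if $\norm{Bu-\Lambda Au}_{L^1}\le C\|\At u\|_{L^1}$ holds for some constant real matrix $\Lambda$ and some $C$.
\item Assume that $\At$ has constant rank, or that $N=2$ and $A$, $B$ are real analytic away from the origin. Then \eqref{main} holds if and only if
\[
B=\Lambda A+M\At
\]
for a constant real matrix $\Lambda$ and a symbol $M$ of order zero. Moreover, the $L^1$ and $\Ha$ norms of $\At u$ are equivalent.
\end{enumerate}
\end{theorem}

Ornstein's theorem belongs to the case $\At=0$, and Uchiyama's to the case $\At=A$. The rank hypothesis is automatic if $A$ is even, odd or rotation covariant, and it holds for the regularizers in the next theorem. It cannot be dropped in general (Section \ref{sec:examples}).

\begin{theorem}[see Section \ref{sec:RL}]\label{thm:RL}
Let $N\ge2$, let $0<s<1$, let $r>0$ be a non-integer, and let $\tau\ne\tau'$ be two types.
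\begin{enumerate}[1.]
\item Let $A=\nabla^q_\tau$ with $q>0$, or $A=\mathcal E^s_\tau$. A symbol $B$ of the same order satisfies
\begin{equation}\label{cube}
\int_Q|Bu|\,dx\le C\int_Q\big(|Au|+|u|\big)\,dx\qquad\text{for all }u\in C_c^\infty(Q)
\end{equation}
only if $B=\Lambda A$ for a constant real matrix $\Lambda$. In particular, \eqref{cube} fails in the following cases:
\begin{enumerate}[(a)]
\item $A=\nabla^r_\tau$ and $B=\nabla^r_{\tau'}$;
\item $A=\nabla^r_\tau$ and $B(\xi)=A(O\xi)$, where $O$ is orthogonal and is not a signed permutation;
\item $A=\nabla^{r+s}_\tau$ and $B=\nabla^s_\tau\nabla^r_\tau$;
\item $A=\mathcal E^s_\tau$ and $B=\nabla^s_\tau$, acting on vector fields.
\end{enumerate}
\item For $u\in C_c^\infty(\rn)$ and $v\in C_c^\infty(\rn;\rn)$, with all norms taken over $\rn$,
\begin{align*}
\norm{\nabla^r_\tau u}_{L^1}+\norm{\nabla^r_{\tau'}u}_{L^1}&\simeq\|(-\Delta)^{r/2}u\|_\Ha,\\
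\norm{\mathcal E^s_\tau v}_{L^1}+\norm{\mathcal E^s_{\tau'}v}_{L^1}&\simeq\|(-\Delta)^{s/2}v\|_\Ha\simeq\norm{\nabla^s_\tau v}_{L^1}+\norm{\nabla^s_{\tau'}v}_{L^1}.
\end{align*}
\end{enumerate}
\end{theorem}

Thus, for a single type of derivative, the coordinate frame, the symmetrization and the splitting of the order all matter. Combining two types gives a seminorm that is rotation invariant up to constants, and a Korn inequality that holds in $L^1$. The first line of Assertion 2 is a form of the known Fubini property of Triebel--Lizorkin spaces \cite{T}; we include it for comparison.

The proof of the reduction uses products of positive oscillating factors. Riesz products were applied to Ornstein's problem by Kazaniecki and Wojciechowski \cite{KW}, and the passage from separated frequencies to independent variables is familiar from Bourgain \cite{Bo}. Successive removal of directions is also at the heart of \cite{KK}. Our Hardy space estimate does not use Uchiyama's construction. It rests on the heat extension and on a compactness argument where the triangle inequality is nearly sharp, an idea used by Stolyarov \cite{St1,St2} for Sobolev embeddings. A related blow-up argument is due to De Philippis and Rindler \cite{DR}.

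Section \ref{sec:prelim} fixes notation and recalls standard tools. Theorem \ref{thm:intro} is proved in Section \ref{sec:main}. Section \ref{sec:appl} contains the proof of Theorem \ref{thm:RL} and some examples.

\section{Notations and preliminary results}\label{sec:prelim}
We write $\hat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,dx$ and $\norm{\cdot}_1=\norm{\cdot}_{L^1(\rn)}$. The complexification of a real subspace $E$ is $E_\CC$. We fix a real radial function $\psi$ with $\hat\psi\in C_c^\infty(\rn\setminus\{0\})$ and $\sum_{j\in\Z}\hat\psi(2^{-j}\xi)=1$ for $\xi\neq0$. For $\psi$ and other convolution kernels we write $\psi_j(x)=2^{jN}\psi(2^jx)$.

\subsection{Symbols and Riemann--Liouville derivatives}
The weight $w(y):=1+\log(1+|y|)$ is submultiplicative. Hence $\mathcal W:=\{\hat K:K\in L^1(w\,dy)\}$ is a Banach algebra.

\begin{define}\label{def:symbol}
A function $m:\rn\setminus\{0\}\to\CC$ is \emph{regular} if $\chi m\in\mathcal W$ for all $\chi\in C_c^\infty(\rn\setminus\{0\})$. A \emph{symbol of order $r\ge0$} is a matrix $A$ of regular functions such that
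\[
A(t\xi)=t^rA(\xi)\quad(t>0),\qquad A(-\xi)=\overline{A(\xi)}.
\]
It acts by $\widehat{Au}=A\hat u$. We denote by $\D$ the space of real vector-valued functions $u$ with $\hat u\in C_c^\infty(\rn\setminus\{0\})$. Unless stated otherwise, \eqref{main} is required for $u\in\D$.
\end{define}

For $u\in\D$, the function $Au$ is real and integrable. Regular functions are continuous, and they form an algebra closed under conjugation. We need three further facts about them.
\begin{itemize}
\item Smooth functions are regular. So is $(o\cdot\xi)_+^s$ for $o\in\rn$ and $s>0$, since the inverse Fourier transform of $\eta(t)t_+^s$, $\eta\in C_c^\infty(\R)$, is $O((1+|y|)^{-1-s})$.
\item If $m$ is regular and has no zeros, then $1/m$ is regular. This is Wiener's lemma for the Beurling algebra $L^1(w\,dy)$; see \cite{RS}.
\item If $A$ has constant rank, its Moore--Penrose inverse $A^\dagger$ has regular entries. Indeed, write $\det(\lambda-AA^*)=\sum_jc_j\lambda^{k-j}$. Wherever $A$ has rank $\varrho\ge1$, we have $c_\varrho\ne0$ and, by \cite{De},
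\begin{equation}\label{decell}
A^\dagger=-c_\varrho^{-1}A^*\sum_{j=0}^{\varrho-1}c_j(AA^*)^{\varrho-1-j}.
\end{equation}
\end{itemize}

For $0<s<1$, the Riemann--Liouville derivative of type $\tau$ has symbol (see \cite{SKM})
\begin{equation}\label{omega}
\omega_\tau t_+^s+\overline{\omega_\tau}\,(-t)_+^s,\qquad \omega_L=e^{i\pi s/2},\quad\omega_R=e^{-i\pi s/2},\quad\omega_C=i\sin(\pi s/2).
\end{equation}
Any two of the numbers $\omega_\tau$ are linearly independent over $\R$. All the operators in Theorem \ref{thm:RL} are therefore symbols. For functions in $C_c^\infty(Q)$, extended by zero, they agree in $Q$ with the derivatives based at the faces of $Q$. The definition by duality in \cite{LL} leads to the same seminorms, with $L$ and $R$ exchanged.

\begin{lemma}\label{lem:cube}
Let $A$ and $B$ have order $r>0$. Then \eqref{main} holds on $\D$ if and only if it holds on $C_c^\infty(\rn)$. Moreover, \eqref{cube} implies \eqref{main}.
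\end{lemma}
\begin{proof}
By regularity and scaling, $\norm{A(\psi_j*u)}_1\le C2^{jr}\norm{\psi_j*u}_1$. For Schwartz functions $u$ these bounds are summable. Hence $A$ maps the Schwartz class continuously into $L^1$, and $A(\sum_{|j|\le J}\psi_j*u)\to Au$ in $L^1$. The same holds for $B$, which proves the first claim. For the second, apply \eqref{cube} to $u((x-x_0)/\e)$, with $x_0\in Q$ and $u\in C_c^\infty(\rn)$. Multiply by $\e^{r-N}$ and let $\e\to0$.
\end{proof}

\subsection{The wave space}
\begin{define}\label{def:wave}
Let $A$ be a symbol with $k$ rows. Its \emph{wave cone} is
\[
\V(A):=\R^k\cap\operatorname{closure}\Big(\bigcup_{\xi\ne0}\ran A(\xi)\Big).
\]
Set $L_0:=\{0\}$. Given $L_j$, let $\pi_j$ be the orthogonal projection of $\R^k$ onto $L_j^\perp$, and set
\[
L_{j+1}:=L_j+\spn\V(\pi_jA).
\]
The \emph{wave space} of $A$ is $L_A:=L_k$. With $\pi_A:=\pi_k$, the \emph{reduced symbol} is $\At:=\pi_AA$.
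\end{define}
The spaces $L_j$ increase strictly until $\V(\pi_jA)=\{0\}$. Hence $\V(\At)=\{0\}$.

\subsection{Trigonometric polynomials}
A trigonometric polynomial is a finite sum $h=\sum c_\xi e^{i\xi\cdot x}$ with $\xi\in\rn$. We put $\norm{h}_*:=\sum|c_\xi|$, and denote by $\M$ the mean value of an almost periodic function. The \emph{law} of $h$ is the probability measure $\Psi\mapsto\M\Psi(h)$. For trigonometric polynomials $h$ and $g$,
\begin{equation}\label{indep}
\operatorname{law}\big(h,g(t\,\cdot)\big)\to\operatorname{law}(h)\otimes\operatorname{law}(g)\quad\text{weakly as }t\to\infty,
\end{equation}
because each mixed moment factorizes once $t$ is large.

For a symbol $S$, let $\PP(S)$ be the space of real trigonometric polynomials with $c_\xi\in\ran S(\xi)$ for all $\xi$. Here we agree that $\ran S(0)=\{0\}$.

\begin{lemma}[Transference]\label{lem:transfer}
Let $F$ be Lipschitz and positively $1$-homogeneous. Then $\int F(Su)\,dx\ge0$ for all $u\in\D$ if and only if $\M F(f)\ge0$ for all $f\in\PP(S)$.
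\end{lemma}
\begin{proof}
Let $f\in\PP(S)$, and write $f=Sv$ with $v$ a real trigonometric polynomial of mean zero. Take $\chi\ge0$ with $\hat\chi\in C_c^\infty$ and $\int\chi=1$, and put $\chi_\e(x)=\e^N\chi(\e x)$. Choose $K\in L^1$ with $\hat K=S$ near the frequencies of $v$. For small $\e$ we have $\chi_\e v\in\D$ and
\[
S(\chi_\e v)(x)-\chi_\e(x)f(x)=\int K(y)v(x-y)\big(\chi_\e(x-y)-\chi_\e(x)\big)\,dy.
\]
This tends to zero in $L^1$ by dominated convergence. Hence
\[
\int F(S(\chi_\e v))\,dx=\int\chi_\e F(f)\,dx+o(1)\to\M F(f).
\]
Conversely, let $u\in\D$. By Poisson summation, $f_T:=\sum_{n\in\Z^N}(Su)(\cdot+Tn)$ belongs to $\PP(S)$. Since $Su\in L^1$,
\[
T^N\M F(f_T)=\int_{[-T/2,T/2]^N}F(f_T)\,dx\to\int F(Su)\,dx\qquad\text{as }T\to\infty.\qedhere
\]
\end{proof}

\subsection{The Hardy space}
We use the following standard facts \cite{FS,G}.
\begin{enumerate}[(H1)]
\item A distribution $f$ with $\hat f\in L^\infty$ belongs to $\Ha$ if and only if $(\sum_j|\psi_j*f|^2)^{1/2}\in L^1$, and the norms are equivalent. Also, $\norm f_1\le C\norm f_\Ha$.
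\item The function $f^*(x):=\sup_{t>0,\,|y|\le\sqrt t}|e^{t\Delta}f(x+y)|$ satisfies $\norm{f^*}_1\le C\norm f_\Ha$.
\item Suppose that convolution with $\mathbf K$ maps $L^2$ to $L^2(\ell^2)$ with norm at most $b$, and that
$\int_{|x|>2|z|}|\mathbf K(x-z)-\mathbf K(x)|_{\ell^2}\,dx\le b$ for all $z$. Then it maps $\Ha$ to $L^1(\ell^2)$ with norm at most $Cb$.
\end{enumerate}
The next estimate, for shifted square functions, is also well known (compare \cite{Mu}). It explains our choice of $w$.

\begin{lemma}\label{lem:shift}
If $\rho$ is a Schwartz function with $\int\rho=0$, then
\[
\int\Big(\sum_j|\rho_j*f(x+2^{-j}y)|^2\Big)^{1/2}dx\le C_\rho\,w(y)\norm f_\Ha\qquad\text{for all }y\in\rn.
\]
Consequently, every symbol of order zero is bounded on $\Ha$.
\end{lemma}
\begin{proof}
Apply (H3) to $\mathbf K(x)=(2^{jN}\rho(2^jx+y))_j$. By Plancherel's theorem, the $L^2$ bound does not depend on $y$. The $j$-th component contributes at most $C\min\{2^j|z|,1\}$ to the integral in (H3), and at most $C(2^j|z|)^{-1}$ when $2^j|z|>2|y|+2$. The sum over $j$ is at most $Cw(y)$.

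If $M$ has order zero, choose $K\in L^1(w\,dy)$ with $\hat K=M$ on the support of $\hat\psi$. Then
\[
\psi_j*Mf(x)=\int K(y)\,\psi_j*f(x-2^{-j}y)\,dy,
\]
and we conclude by Minkowski's inequality and (H1).
\end{proof}

\section{Reduction and classification of $L^1$ inequalities}\label{sec:main}
\subsection{Removal of the wave space}
No assumption on ranks is made in this subsection.

\begin{theorem}[Reduction]\label{thm:red}
Let $A$ and $B$ be symbols of the same order satisfying \eqref{main} with constant $C$. Then there is a real matrix $\Lambda$, of operator norm at most $C$, such that
\begin{equation}\label{reduced}
\norm{Bu-\Lambda Au}_1\le C\|\At u\|_1\qquad\text{for all }u\in\D,
\end{equation}
and
\begin{equation}\label{pointwise}
|(B(\xi)-\Lambda A(\xi))z|\le2C|\At(\xi)z|\qquad\text{for all $\xi\ne0$ and all complex vectors }z.
\end{equation}
Conversely, \eqref{reduced} implies \eqref{main}, with a possibly different constant.
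\end{theorem}

The main step shows that a direction of the wave cone can be used freely at \emph{all} frequencies.

\begin{proposition}\label{prop:free}
Let $S$ be a symbol, and let $F$ be Lipschitz and positively $1$-homogeneous. Assume that $\M F(f)\ge0$ for all $f\in\PP(S)$. Then
\[
\M F(f+\gamma e)\ge0
\]
for all $f\in\PP(S)$, all $e\in\V(S)$, and all real scalar trigonometric polynomials $\gamma$ of mean zero.
\end{proposition}

The idea is to place $n$ copies of $f+\gamma e$ on almost disjoint sets. The $n$ forbidden terms $\gamma e$ are compensated on one further set, where they cancel like a random walk.

\begin{proof}
We may assume that $F$ is $1$-Lipschitz and that $|e|=1$.

\emph{Step 1: the defect.} For $h=\sum c_\xi e^{i\xi\cdot x}$, put
\[
d(h):=\sum_\xi\dist(c_\xi,\ran S(\xi)).
\]
This is a seminorm. If $h$ is real, projecting each $c_\xi$ orthogonally onto $\ran S(\xi)$ gives an element of $\PP(S)$ within uniform distance $d(h)$ of $h$. Hence
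\begin{equation}\label{defect}
\M F(h)\ge-d(h).
\end{equation}
For fixed $c$, the function $\xi\mapsto\dist(c,\ran S(\xi))=\inf_z|c-S(\xi)z|$ is upper semicontinuous and $0$-homogeneous on $\rn\setminus\{0\}$. Therefore, if $p$ is a scalar trigonometric polynomial and $g$ has mean zero, then
\begin{equation}\label{modulate}
\limsup_{t\to\infty}d\big(p\,g(t\,\cdot)\big)\le\norm p_*d(g).
\end{equation}

\emph{Step 2: the construction.} Fix an integer $n$ and a Fej\'er kernel $\phi$ on the circle, so that $\phi\ge0$ has mean one. Given $\delta>0$, choose $\zeta\ne0$ with $\dist(e,\ran S(\zeta))\le\delta$. Since $e$ is real, the same bound holds at $-\zeta$, and hence at every nonzero multiple of $\zeta$. Thus
\begin{equation}\label{plane}
d\big((\phi(\zeta\cdot x)-1)e\big)\le\delta\norm\phi_*.
\end{equation}
For positive parameters $t_1,t_1',\dots,t_n,t_n'$, define
\begin{gather*}
f_j(x)=f(t_jx),\qquad\gamma_j(x)=\gamma(t_jx),\qquad\phi_j(x)=\phi(t_j'\zeta\cdot x),\\
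\Phi_j=\phi_1\cdots\phi_j,\qquad\Gamma_j=\gamma_1+\dots+\gamma_j,
\end{gather*}
with $\Phi_0=1$ and $\Gamma_0=0$, and set
\begin{equation}\label{Z}
Z:=\sum_{j=1}^n\Phi_{j-1}(f_j+\gamma_je)-\Phi_n\Gamma_ne.
\end{equation}
Since $\Phi_j\Gamma_j-\Phi_{j-1}\Gamma_{j-1}=\Phi_{j-1}\gamma_j+\Phi_{j-1}\Gamma_j(\phi_j-1)$, we also have
\begin{equation}\label{Z2}
Z=\sum_{j=1}^n\Phi_{j-1}f_j-\sum_{j=1}^n\Phi_{j-1}\Gamma_j(\phi_j-1)e.
\end{equation}

We send the parameters to infinity one at a time, in the order $t_n',t_n,\dots,t_1',t_1$. By \eqref{modulate}, $d(\Phi_{j-1}f_j)\to0$ as $t_j\to\infty$. By \eqref{modulate} and \eqref{plane},
\[
\limsup_{t_j'\to\infty}d\big(\Phi_{j-1}\Gamma_j(\phi_j-1)e\big)\le\delta j\norm\gamma_*\norm\phi_*^j.
\]
Neither term depends on the parameters sent to infinity before $t_j$ and $t_j'$, respectively. So, by \eqref{Z2}, the iterated upper limit of $d(Z)$ is at most $\delta n^2\norm\gamma_*\norm\phi_*^n$.

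By \eqref{indep}, the iterated limit of $\M F(Z)$ is $\E F(Z)$, where $Z$ is now the random variable given by \eqref{Z} with the following ingredients:
\begin{itemize}
\item each pair $(f_j,\gamma_j)$ has the law of $(f,\gamma)$;
\item each $\phi_j$ has the law of $\phi$ on the circle;
\item these $2n$ variables are independent.
\end{itemize}
This expectation does not depend on $\zeta$ or $\delta$. Using \eqref{defect} and letting $\delta\to0$, we obtain
\begin{equation}\label{EZ}
\E F(Z)\ge0.
\end{equation}

\emph{Step 3: separation of the terms.} Write \eqref{Z} as $Z=X_0+\dots+X_n$, where
\[
X_{j-1}=\Phi_{j-1}(f_j+\gamma_je)\quad(1\le j\le n),\qquad X_n=-\Phi_n\Gamma_ne.
\]
Since $F$ is $1$-Lipschitz and $F(0)=0$, we have $F(x+y)\le F(x)+F(y)+2\min\{|x|,|y|\}$. By induction,
\[
F(Z)\le\sum_{j=0}^nF(X_j)+2\sum_{i<j}\min\{|X_i|,|X_j|\}.
\]
Homogeneity and independence give $\E F(X_j)=\M F(f+\gamma e)$ for $j<n$. As the $\gamma_j$ are independent and centered,
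\[
\E F(X_n)\le\E|\Gamma_n|\le\sqrt n\norm\gamma_\infty.
\]
Finally, $|X_j|\le K\Phi_j$ with $K=\norm f_\infty+n\norm\gamma_\infty$, and for $i<j$,
\[
\E\min\{\Phi_i,\Phi_j\}\le\E\sqrt{\Phi_i\Phi_j}=\big(\E\sqrt\phi\big)^{j-i}\le\E\sqrt\phi.
\]
As the degree of $\phi$ grows, $\sqrt\phi$ tends to zero almost everywhere and stays bounded in $L^2$. Hence $\E\sqrt\phi\to0$, and \eqref{EZ} yields
\[
0\le n\,\M F(f+\gamma e)+\sqrt n\norm\gamma_\infty.
\]
We divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
The converse is the triangle inequality. For the direct statement, let $Su=(Au,Bu)$ take values in $\R^k\times\R^l$, and let $F(a,b)=C|a|-|b|$. Consider the subspaces $E\subset\R^k\times\R^l$ such that
\begin{equation}\label{E}
\M F(f+g)\ge0
\end{equation}
for all $f\in\PP(S)$ and all $E$-valued trigonometric polynomials $g$ of mean zero. By Lemma \ref{lem:transfer}, $E=\{0\}$ is one of them. Fix one of maximal dimension.

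Append to $S$ the columns $|\xi|^re$, where $r$ is the order and $e$ runs through a basis of $E$. The resulting symbol $S_E$ has range $\ran S(\xi)+E_\CC$, and $\PP(S_E)$ consists of the sums $f+g$ in \eqref{E}. Proposition \ref{prop:free} and maximality give
\begin{equation}\label{saturated}
\V(S_E)\subset E.
\end{equation}

Let $\theta$ be a real trigonometric polynomial of mean zero on the circle $\mathbb T$, and let $\tilde\theta$ be its conjugate function. Then $\theta+i\tilde\theta$ has only positive frequencies. If $(a,b)\in\ran S_E(\xi)$, it follows that $\re[(a,b)(\theta+i\tilde\theta)(\xi\cdot x)]$ belongs to $\PP(S_E)$. Hence
\begin{equation}\label{onedim}
\|\re[b(\theta+i\tilde\theta)]\|_{L^1(\mathbb T)}\le C\|\re[a(\theta+i\tilde\theta)]\|_{L^1(\mathbb T)}.
\end{equation}
The choice $\theta=\cos$ shows that
\begin{equation}\label{graph}
|b|\le2C|a|\quad\text{on }\ran S_E(\xi),\qquad|b|\le C|a|\quad\text{on }E.
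\end{equation}
In particular, $E$ is the graph of a linear map $\Lambda_0:L'\to\R^l$ of norm at most $C$, for some subspace $L'\subset\R^k$.

We claim that $L_j\subset L'$ for all $j$. Assume this for some $j$, and let $a\in\V(\pi_jA)$. Write $a=\lim a_n$ with $a_n=\pi_jA(\xi_n)z_n$. Since $A(\xi_n)z_n-a_n\in L'_\CC$, there is $b_n$ with $(a_n,b_n)\in\ran S_E(\xi_n)$. By \eqref{graph}, a subsequence of $(b_n)$ converges to some $b\in\CC^l$. As $a$ is real, passing to the limit in \eqref{onedim} gives
\[
\|\theta\re b-\tilde\theta\im b\|_{L^1(\mathbb T)}\le C|a|\norm\theta_{L^1(\mathbb T)}\qquad\text{for all }\theta.
\]
Conjugation is unbounded on $L^1(\mathbb T)$, so $\im b=0$. Thus $(a,b)\in\V(S_E)$, and \eqref{saturated} gives $a\in L'$. This proves the claim.

Set $\Lambda:=\Lambda_0(I-\pi_A)$. For $f=(f_A,f_B)\in\PP(S)$, the polynomial $g=-((I-\pi_A)f_A,\Lambda f_A)$ takes values in $E$. So \eqref{E} reads
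\[
\M|f_B-\Lambda f_A|\le C\,\M|\pi_Af_A|,
\]
and Lemma \ref{lem:transfer} gives \eqref{reduced}. In the same way $(\At(\xi)z,(B-\Lambda A)(\xi)z)\in\ran S_E(\xi)$, so \eqref{graph} gives \eqref{pointwise}.
\end{proof}

\subsection{A Hardy space estimate for non-smooth symbols}
The next theorem extends Uchiyama's theorem to the symbols of Definition \ref{def:symbol}.

\begin{theorem}\label{thm:hardy}
Let $P$ be a symbol of order zero whose values are orthogonal projections of $\CC^k$. Assume that $\ran P(\xi)\cap\R^k=\{0\}$ for all $\xi\ne0$. If $\mu$ is a finite $\R^k$-valued measure with $P\hat\mu=\hat\mu$ away from the origin, then $\mu\in\Ha$ and
\[
\norm\mu_\Ha\le C_P\,|\mu|(\rn).
\]
\end{theorem}

We divide the proof into a lemma, a local estimate and a summation over scales. Let $\mathcal X$ be the space of $f\in L^1(\rn;\R^k)$ such that $\hat f$ has compact support in $\rn\setminus\{0\}$ and $P\hat f=\hat f$. It is invariant under translations and dilations, and it is contained in $\Ha$. For $f\in\mathcal X$ we write $U(\cdot,t):=e^{t\Delta}f$. For $a\in\R^k\setminus\{0\}$, let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and put $\Pi_0:=0$.

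\begin{lemma}\label{lem:kernel}
There is a non-negative $\kappa\in L^1(w\,dy)$ such that, for all $f\in\mathcal X$ and all unit vectors $\nu\in\R^k$,
\[
|\psi*f(0)|\le\int\kappa(y)\,|\Pi_\nu\nabla U(y,2)|\,dy.
\]
\end{lemma}
\begin{proof}
Put $P'=I-P$ and $q_\nu=\nu^TP'\nu=|P'\nu|^2$. By hypothesis $q_\nu$ has no zeros. If $P'(\xi)c=0$, then $\nu^TP'\Pi_\nu c=-q_\nu\,\nu^Tc$, and therefore
\[
c=T_\nu(\xi)\Pi_\nu c,\qquad T_\nu:=q_\nu^{-1}\big(q_\nu I-\nu\nu^TP'\big).
\]
It follows that
\[
\psi*f=\sum_{m=1}^NK_{\nu,m}*\Pi_\nu\partial_mU(\cdot,2),\qquad\hat K_{\nu,m}=-i\xi_m|\xi|^{-2}e^{2|\xi|^2}\hat\psi\,T_\nu.
\]
It remains to dominate these kernels by one function in $L^1(w\,dy)$. By compactness of the sphere, it suffices to do so for $\nu$ near a given $\nu_0$.

Let $\chi\in C_c^\infty(\rn\setminus\{0\})$ equal one on the support of $\hat\psi$, and put $b_\nu=\chi(1-q_\nu/q_{\nu_0})$. This is a linear combination of the entries of $\chi P'/q_{\nu_0}$, which lie in $\mathcal W$, with coefficients $O(|\nu-\nu_0|)$. For $\nu$ near $\nu_0$, its inverse Fourier transform is thus dominated by a fixed $\kappa_0$ with $\int\kappa_0w\le1/2$. Now
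\[
\hat K_{\nu,m}=\big(\hat K_{\nu,m}\,q_\nu/q_{\nu_0}\big)\sum_{n\ge0}b_\nu^n.
\]
The entries of the first factor are combinations, with bounded coefficients, of finitely many fixed elements of $\mathcal W$. Hence $|K_{\nu,m}|\le\sum_{n\ge0}\kappa_1*\kappa_0^{*n}$ for a fixed $\kappa_1\in L^1(w\,dy)$. This series converges in $L^1(w\,dy)$.
\end{proof}

Choose a function $\lambda\ge1$ with $\lambda(y)\to\infty$ as $|y|\to\infty$, so slowly that
\[
W(y):=(1+|y|)^{-N-1}+\lambda(y)\kappa(y)
\]
belongs to $L^1(w\,dy)$. For $f\in\mathcal X$, define
\[
\mathcal N(f):=\int W(y)\big(|\nabla U(y,1)|+|\nabla U(y,2)|\big)\,dy,\qquad
\mathcal G(f):=\int_2^3\!\!\int_{|y|<1}|\Pi_U\nabla U|^2\,dy\,dt.
\]

\begin{proposition}\label{prop:local}
For every $\e>0$ there is $C_\e$ such that
\[
|\psi*f(0)|\le\e\,\mathcal N(f)+C_\e\,\mathcal G(f)^{1/2}\qquad\text{for all }f\in\mathcal X.
\]
\end{proposition}
\begin{proof}
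Otherwise there are $f_n\in\mathcal X$ with
\[
|\psi*f_n(0)|=1,\qquad\mathcal N(f_n)\le1/\e,\qquad\mathcal G(f_n)\to0.
\]
The measures $(1+|y|)^{-N-1}\nabla U_n(y,1)\,dy$ are bounded, so we may assume that they converge weakly-$*$. Since $\nabla U_n(\cdot,t)=e^{(t-1)\Delta}\nabla U_n(\cdot,1)$, it follows that $\nabla U_n$ converges to some $G$, locally uniformly on $\rn\times(1,\infty)$ together with all derivatives. The function $G(\cdot,2)$ is the convolution of a Gaussian with a tempered measure, hence real analytic. As $\partial_tU_n=\Delta U_n$, the functions $U_n-U_n(0,2)$ also converge locally uniformly.

We claim that $\Pi_\nu G(\cdot,2)$ vanishes on some ball, for some unit vector $\nu$. After passing to a subsequence, one of two cases occurs.

\underline{Case 1:} $|U_n(0,2)|\to\infty$ and $U_n(0,2)/|U_n(0,2)|\to\nu$. Then $\Pi_{U_n}\to\Pi_\nu$ uniformly on $\{|y|<1\}\times[2,3]$. Since $\mathcal G(f_n)\to0$, we get $\Pi_\nu G=0$ there.

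\underline{Case 2:} $U_n$ converges locally uniformly to some $U$, and $\nabla U=G$. By Fatou's lemma and continuity, $\Pi_U\nabla U=0$ at every point of $\{|y|<1\}\times[2,3]$ where $U\ne0$. If $U(\cdot,2)$ vanishes on the unit ball, any $\nu$ will do. Otherwise it has no zeros on some smaller ball, and there
\[
\nabla(U/|U|)=\Pi_U\nabla U/|U|=0.
\]
We take for $\nu$ the constant value of $U/|U|$. This proves the claim.

By analyticity, $\Pi_\nu G(\cdot,2)=0$ on all of $\rn$. For every $R$, Lemma \ref{lem:kernel} gives
\[
1\le\int_{|y|\le R}\kappa(y)|\Pi_\nu\nabla U_n(y,2)|\,dy+\frac1\e\sup_{|y|>R}\frac1{\lambda(y)}.
\]
Letting $n\to\infty$ and then $R\to\infty$, we reach a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hardy}]
First let $f\in\mathcal X$. Put $H:=|\Pi_U\nabla U|^2/|U|$ where $U\ne0$, and $H:=0$ elsewhere. For $\Psi_\delta(a)=\sqrt{\delta^2+|a|^2}-\delta$, integration by parts gives
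\[
-\frac d{dt}\int\Psi_\delta(U)\,dx=\int\sum_mD^2\Psi_\delta(U)[\partial_mU,\partial_mU]\,dx\ge\int\frac{|\Pi_U\nabla U|^2}{\sqrt{\delta^2+|U|^2}}\,dx.
\]
We integrate in $t$, use $0\le\Psi_\delta(a)\le|a|$, and let $\delta\to0$. The result is
\begin{equation}\label{dissipation}
\int_0^\infty\!\!\int_\rn H\,dx\,dt\le\norm f_1.
\end{equation}

Apply Proposition \ref{prop:local} to $f^{j,x}:=f(x+2^{-j}\cdot)$, whose heat extension is $U(x+2^{-j}y,4^{-j}t)$. Since $\psi*f^{j,x}(0)=\psi_j*f(x)$, (H1) gives
\begin{equation}\label{sum}
\norm f_\Ha\le C\e\int\Big(\sum_j\mathcal N(f^{j,x})^2\Big)^{1/2}dx+CC_\e\int\Big(\sum_j\mathcal G(f^{j,x})\Big)^{1/2}dx.
\end{equation}
For $t=1,2$, the gradient of this heat extension is $\rho_j*f(x+2^{-j}y)$, where $\rho$ is the gradient of the heat kernel at time $t$. By Minkowski's inequality and Lemma \ref{lem:shift}, the first integral in \eqref{sum} is at most $C\norm f_\Ha\int Ww\,dy$.

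For the second integral, a change of variables gives
\[
\mathcal G(f^{j,x})\le f^*(x)\,2^{jN}\int_{2\cdot4^{-j}}^{3\cdot4^{-j}}\!\!\int_{|y-x|<2^{-j}}H(y,t)\,dy\,dt.
\]
These time intervals are disjoint. By the Cauchy--Schwarz inequality, Fubini's theorem, (H2) and \eqref{dissipation}, the second integral is at most $C\norm f_\Ha^{1/2}\norm f_1^{1/2}$. As $\norm f_\Ha$ is finite, a small choice of $\e$ in \eqref{sum} yields $\norm f_\Ha\le C\norm f_1$.

For general $\mu$, apply this to $f=\sum_{|j|\le J}\psi_j*\mu\in\mathcal X$. The kernel $\sum_{|j|\le J}\psi_j$ is the difference of two $L^1$-normalized dilates of a fixed Schwartz function, so $\norm f_1\le C|\mu|(\rn)$. For each $j$ we have $\psi_j*f=\psi_j*\mu$ once $J$ is large. Fatou's lemma and (H1) finish the proof.
\end{proof}

\subsection{The classification}
\begin{theorem}\label{thm:class}
Let $A$ and $B$ be symbols of the same order. Assume that $\At$ has constant rank, or that $N=2$ and $A$, $B$ are real analytic on $\R^2\setminus\{0\}$. Then the following are equivalent.
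\begin{enumerate}[(a)]
\item Inequality \eqref{main} holds for some $C$.
\item The pointwise bound \eqref{pointwise} holds for some real matrix $\Lambda$ and some $C$.
\item $B=\Lambda A+M\At$ for some real matrix $\Lambda$ and some symbol $M$ of order zero.
\end{enumerate}
Moreover, if $u\in L^1$ and $Au$ is a finite measure, then
\begin{equation}\label{hardyA}
\|\At u\|_\Ha\le C\,|\At u|(\rn).
\end{equation}
In particular, the singular part of $Au$ takes values in $L_A$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:red} shows that (a) implies (b). If $\At=0$, nothing else needs proof. Otherwise put
\[
P:=\At\At^\dagger\qquad\text{and, if (b) holds,}\qquad M:=(B-\Lambda A)\At^\dagger.
\]
Then $P$ is the orthogonal projection onto $\ran\At$. Under (b), $M$ is bounded and $B-\Lambda A$ vanishes on $\ker\At$, so $M\At=B-\Lambda A$.

If $\At$ has constant rank, $P$ and $M$ are symbols of order zero by \eqref{decell}. In the planar analytic case, $\At$ has maximal rank on the unit circle except at finitely many points. Away from these points, \eqref{decell} shows that the entries of $P$ and $M$ are quotients of analytic functions of the angle. Being bounded, they extend analytically, and we replace $P$ and $M$ by their extensions. The identities $P\At=\At$ and $M\At=B-\Lambda A$ persist by continuity. In both cases, (b) implies (c).

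In both cases each $\ran P(\xi)$ lies in the closure of the union of the ranges of $\At$. Since $\V(\At)=\{0\}$, Theorem \ref{thm:hardy} applies and gives \eqref{hardyA}. Finally, (c), Lemma \ref{lem:shift} and \eqref{hardyA} give
\[
\norm{Bu}_1\le C\norm{Au}_1+C\|\At u\|_\Ha\le C\norm{Au}_1.\qedhere
\]
\end{proof}

\begin{remark}
If $A$ is even or odd, then $A(\xi)$ is real or purely imaginary. Its range is then spanned by real vectors, so $\At=0$. Thus Ornstein's conclusion $B=\Lambda A$ holds for all such $A$, local or not.

Suppose next that $N\ge2$ and $A(O\xi)=\rho_2(O)A(\xi)\rho_1(O)^{-1}$ for real orthogonal representations $\rho_1,\rho_2$ of $SO(N)$. Then every $L_j$ is invariant under $\rho_2$. Hence $\At$ is covariant too, and it has constant rank.
\end{remark}

The wave space is the exact obstruction to a Hardy space estimate, as the following converse to \eqref{hardyA} shows.

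\begin{proposition}
Let $A$ be any symbol and $T$ a real matrix. If $\norm{TAu}_\Ha\le C\norm{Au}_1$ on $\D$, then $T$ vanishes on $L_A$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:shift}, the symbol $B(\xi)=i|\xi|^{-1}\xi\otimes TA(\xi)$ satisfies \eqref{main}. Let $\Lambda$ be given by Theorem \ref{thm:red}. We show by induction that $T$ and $\Lambda$ vanish on $L_j$. Assume this for $j$, and let $a=\lim a_n\in\V(\pi_jA)$, where $a_n=\pi_jA(\xi_n)z_n$, $|\xi_n|=1$ and $\xi_n\to\xi$. By \eqref{pointwise},
\[
|i\xi_n\otimes Ta_n-\Lambda a_n|\le C|\pi_Aa_n|\to0.
\]
So the purely imaginary vector $i\xi\otimes Ta$ equals the real vector $\Lambda a$, and both vanish.
\end{proof}

\section{Applications and insights}\label{sec:appl}
\subsection{The Riemann--Liouville regularizers}\label{sec:RL}
\begin{proof}[Proof of Theorem \ref{thm:RL}, Assertion 1]
By \eqref{omega}, each of the symbols in question has the form $A=\sum_\beta m_\beta A_\beta$. Here the $A_\beta$ are real matrices, the exponents $\beta\in[0,\infty)^N$ are distinct, and
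\[
m_\beta(\xi)=c\,\xi^\beta\qquad\text{on }(0,\infty)^N,
\]
with one constant $c\ne0$ for all $\beta$. Hence $\sum_\beta\xi^\beta A_\beta z\in\V(A)$ for real $z$ and $\xi\in(0,\infty)^N$. The monomials $\xi^\beta$ are linearly independent, so $L_1$ contains the range of every $A_\beta$. Thus $\At=0$. By Lemma \ref{lem:cube} and Theorem \ref{thm:red}, \eqref{cube} implies $B=\Lambda A$ with $\Lambda$ real. We exclude this identity in each case.

(a) Evaluation at $\xi=e_1$ would make $\omega_{\tau'}$ a real multiple of $\omega_\tau$.

(b) Some row $o$ of $O$ has at least two nonzero entries. So $o^\perp$ contains a point $\xi^0$ with no zero coordinate, and $\Lambda A$ is smooth near $\xi^0$. Choose a row $o'$ with $o'\cdot\xi^0\ne0$. One entry of $B$ is the product of $(io'\cdot\xi)^\ir$ with the function \eqref{omega}, of order $r-\ir$, at $t=o\cdot\xi$. This entry is not differentiable at $\xi^0$.

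(c) On $(0,\infty)^N$, one entry of $B$ is a nonzero multiple of $\xi_1^s\xi_2^r$. This monomial has two non-integer exponents, whereas each monomial of $A$ has at most one.

(d) Evaluate at $(\xi,z)=(e_1,e_2)$ and at $(\xi,z)=(e_2,e_1)$. The two values of $A(\xi)z$ agree, and those of $B(\xi)z$ do not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RL}, Assertion 2]
Let $A$ be the pair $(\nabla^r_\tau,\nabla^r_{\tau'})$ or the pair $(\mathcal E^s_\tau,\mathcal E^s_{\tau'})$, and let $q$ be its order. The numbers $\omega_\tau$ and $\omega_{\tau'}$ form a real basis of $\CC$. After composing $A$ with an invertible real matrix, we may replace them by $1$ and $i$. Then
\[
A(\xi)z=i^{\lfloor q\rfloor}\big(A_1(\xi)z,\ iA_2(\xi)z\big),
\]
where $A_1(\xi)$ and $A_2(\xi)$ are real and injective. For symmetric gradients, injectivity follows from
\[
|z\otimes m+m\otimes z|^2\ge2|z|^2|m|^2\qquad(z,m\in\rn).
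\]
If $A(\xi)z$ is real, then $z'=i^{\lfloor q\rfloor}z$ satisfies $A_1(\xi)\im z'=0$ and $A_2(\xi)\re z'=0$. Hence $z=0$. Since $A$ is injective and the sphere is compact, the union of the ranges of $A$ is closed. Therefore $\V(A)=\{0\}$, and $\At=A$ has constant rank.

By \eqref{hardyA}, $\norm{Au}_1\simeq\norm{Au}_\Ha$. The symbols $|\xi|^{-q}A$ and $|\xi|^qA^\dagger$ have order zero, so Lemma \ref{lem:shift} gives $\norm{Au}_\Ha\simeq\|(-\Delta)^{q/2}u\|_\Ha$. The last equivalence in the theorem is the scalar case with $r=s$, applied to each component of $v$.
\end{proof}

In \cite{LL}, the symmetric and non-symmetric regularizers are treated alike because both contain a Huber term. Case (d) shows that the underlying seminorms are not equivalent without it. Case (c) shows that a primal and an auxiliary order cannot, in general, be replaced by their sum.

\subsection{Examples and limits of the classification}\label{sec:examples}
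Let $R_j$ be the Riesz transforms, with symbols $-i\xi_j/|\xi|$.

\begin{example}[The iteration is needed]
Let $N=2$ and $Au=(u,R_1u)$. Nonzero real vectors occur only when $\xi_1=0$, so $L_1=\R e_1$. But $\pi_1A=(0,R_1)$ is odd, so $L_2=\R^2$ and $\At=0$. Hence $\norm u_1+\norm{R_1u}_1$ controls only the combinations $au+bR_1u$.
\end{example}

\begin{example}[Both mechanisms occur]
Let $N=2$ and
\[
Au=(u,\ R_1R_2u,\ R_1^2R_2u,\ R_1R_2^2u).
\]
Here $L_A=\R e_1$, and $\At(\xi)=\xi_1\xi_2\,(0,-1,i\xi_1,i\xi_2)$ on the unit circle. By Theorem \ref{thm:class}, a scalar analytic symbol $B$ of order zero satisfies \eqref{main} if and only if $B(e_1)=B(e_2)\in\R$. For instance, $R_1^2R_2^2$ is controlled, while $R_1^2$ is not.
\end{example}

In the last two examples $\At=A$ and condition (b) of Theorem \ref{thm:class} holds with $\Lambda=0$, but \eqref{main} fails. So, when the rank is not constant, neither analyticity nor the restriction to $N=2$ can be omitted.

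\begin{example}
Let $N=2$. Let $A$ consist of the left and right derivatives of order $s$ in $x_2$, and let $B$ be the left one composed with $R_1$. Test \eqref{main} with $\e^{-1}\theta(x_1/\e)v(x_2)$, where $\theta,v\in\D$ are functions of one variable. As $\e\to0$, we would obtain the boundedness of the Hilbert transform in the $L^1(\R)$ norm, which is false.
\end{example}

\begin{example}
Let $N=3$. Let $Au$ consist of $\partial_j^2u$ and $R_m\partial_j^2u$ for $j=2,3$ and $m=1,2,3$, and let $B=\partial_2\partial_3$. Test \eqref{main} with $\theta(x_1/\e)v(x_2,x_3)$, where $\theta,v\in\D$. For small $\e$ the spectrum lies in an annulus whose ratio of radii depends only on $\theta$. On such functions the $R_m$ are uniformly bounded in $L^1$. We would obtain
\[
\norm{\partial_2\partial_3v}_1\le C\big(\norm{\partial_2^2v}_1+\norm{\partial_3^2v}_1\big),
\]
contrary to Ornstein's theorem.
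\end{example}

Theorem \ref{thm:red} still applies to such operators. We do not have an explicit description of the inequalities satisfied by a general reduced symbol of non-constant rank.

\end{document}
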